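# Rounding Thresholds for Proportional Representation in Advertisement Campaigns

Claude

*Autonomous unpublished manuscript*

## Abstract

An employer who wants a job advertisement to reach a representative audience can compute an optimal fractional allocation of ads and then round it. Livni Navon, Peale, Reingold and Shen showed that when the advertiser pays per impression and the $k$ target groups are disjoint, rounding can respect the budget, lose only an additive amount of utility, and leave each group at most one ad short of its share. We ask what fraction of the fractional optimum can be kept in the worst case, up to an additive term independent of the population size, when the permitted shortfall $\Delta$ is smaller.

For disjoint groups there is a sharp threshold at half an ad. At $\Delta=\frac12+\epsilon<1$, the best fraction is $\Theta(\sqrt\epsilon)$ as $k\to\infty$, and a polynomial-time algorithm attains this order. At $\Delta=\frac12$ it is polynomially small in $k$, and for every fixed $0<\Delta<\frac12$ it is exponentially small.

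When each individual belongs to at most $d\le k$ groups and $0<\Delta\le\sqrt d$, the best fraction lies between $(c\Delta/\sqrt d)^{k}$ and $(C\Delta/\sqrt d)^{k-2}$ for absolute constants $c,C$ and all $k\ge3$. Known discrepancy bounds give shortfall $O(\sqrt d)$ with only additive loss, so a sufficiently large constant-factor improvement on them costs all but an exponentially small part of the utility.

## 1 Introduction

Employers use online advertising to widen their applicant pools, and they often have a target for how each demographic group should be represented among the people reached. An autobidder can treat these targets as constraints and maximize the value of the campaign subject to them and to a budget. The resulting linear program buys fractions of impressions. The advertiser must buy whole ones, so the targets are usually missed slightly.

Livni Navon et al. [12] study this problem and give a deterministic rounding algorithm for advertisers who pay per impression. With $k$ disjoint groups, it leaves every group at most one ad below its share and loses at most $kv_{max}$ in utility, where $v_{max}$ is the largest value of an individual. With intersecting groups, their bounds on the shortfall and the loss are $2^k$ and $2^kv_{max}$.

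A shortfall of one ad may look like the end of the matter. It is not, because representation constraints prescribe *proportions* and leave the size of the campaign free. If the targets cannot be met accurately at one size, the advertiser can try another. A lower bound must therefore exclude a whole range of sizes at once, and an algorithm can search that range for a size at which the rounding errors cancel.

In this paper we measure what this freedom is worth. We work in the offline, pay-per-impression model of [12], keep the budget as a hard constraint, and compare against the fractional optimum on worst-case instances. Our impossibility results concern the existence of integer solutions, so they hold regardless of running time.

### 1.1 Contributions

**Rounding with Shortfall Below One for Disjoint Groups.** For $0\le\epsilon<\frac12$, we give a deterministic polynomial-time algorithm with shortfall $\Delta=\frac12+\epsilon$. It keeps an $\Omega(\sqrt{\epsilon+1/k})$ fraction of the utility, up to an additive $(k+1)v_{max}$. For $\Delta$ close to one it loses an $O(1-\Delta)$ fraction, which is the optimal order (Sections 4.2 and 4.3).

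**A Threshold at Half an Ad.** We construct instances with disjoint groups showing that the order $\sqrt\epsilon$ is optimal when $k$ is large. At $\Delta=\frac12$, the best fraction lies between $\Omega(k^{-1/2})$ and $\tilde O(k^{-2/5})$. For fixed $0<\Delta<\frac12$ it is $e^{-\Theta(k)}$ (Section 4.4).

**The Trade-off for Intersecting Groups.** If each individual is in at most $d$ groups and $\Delta\le\sqrt d$, we determine the best fraction up to a factor $2^{O(k)}d/\Delta^2$. In particular, keeping the one-ad guarantee of [12] for arbitrary intersecting groups costs a factor of $k^{k/2}2^{\pm O(k)}$ in utility (Sections 4.2 and 4.4).

## 2 Related Work

### 2.1 Rounding with Representation Constraints

The closest work is [12], which extends the autobidding framework of Aggarwal et al. [1] with representation constraints. It notes that exact constraints can leave the empty campaign as the only integer solution, but gives no lower bound when a shortfall is allowed. Additive violations of proportion constraints are also standard in fair clustering [4, 3].

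Rounding errors for intersecting sets are the subject of discrepancy theory [2, 16]. Guo et al. [8] recently proved the Komlós conjecture. Together with the bit-by-bit rounding of Lovász et al. [13], this improves the $2^k$ of [12] to $O(\sqrt d)$. We include this routine consequence as Theorem 4(c) and claim no novelty for it.

Square-root lower bounds from Hadamard matrices are classical [16], and recent work extends them to multicolor and one-sided discrepancy [14, 15]. These bounds fix the fractional point to be approximated, whereas our advertiser may shrink it by any factor. We borrow from this literature the use of Hadamard matrices and the idea of bounding rounding error through a determinant [13].

### 2.2 Apportionment and Diophantine Approximation

With disjoint groups, choosing the number of ads for each group is an apportionment problem with a variable house size. Diaconis and Freedman [6] study the probability that rounded random percentages add up correctly. Happacher and Pukelsheim [9] and Janson [11] compute the average bias of rounding rules when the shares or the house size are random. It is familiar from this work that rounding at the cutoff $\frac12$ is asymptotically unbiased. Our question is a worst-case one: over how long a range of sizes can the rounded quotas always add up to too much?

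Our exponentially small guarantees adapt the pigeonhole proof of the Dirichlet–Minkowski approximation theorem, and the corresponding hard instances adapt the usual volume argument for badly approximable vectors [5]. We also use Vaaler's theorem on sections of the cube [17].

## 3 Motivation

One ad is negligible for a group that is owed thousands. When groups are defined finely, however, many are owed only a few ads, and a tolerance of one ad can remove some of them from the campaign entirely.

### 3.1 What Does It Cost to Tighten the Tolerance?

**Example 1.** Four large disjoint groups have target shares $0.7,\,0.1,\,0.1,\,0.1$. Every ad has cost and value 1, and the budget is 8. If a shortfall of one ad is allowed, the advertiser may show all eight ads to the first group.

Now allow a shortfall of only half an ad. A campaign of size $s$ must give at least $\lceil \mu s-\frac12\rceil$ ads to a group with share $\mu$:

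| Campaign size $s$ | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|
| Required for the first group | 3 | 4 | 5 | 6 | 6 |
| Required for each other group | 0 | 1 | 1 | 1 | 1 |
| Total required | 3 | 7 | 8 | 9 | 9 |

Sizes 6, 7 and 8 are impossible, and size 9 is over budget. The advertiser must shrink the campaign to five ads.

The cost of a tighter tolerance thus depends on how long a run of impossible sizes can be. We show that this length changes abruptly when the tolerance passes $\frac12$.

## 4 Rounding with a Prescribed Shortfall

### 4.1 Setup

An instance has $n$ individuals with values $v_i\ge0$ and costs $cpc_i\ge0$, a budget $B\geq 0$, and a family $G$ of $k$ groups with targets $\mu_g\in[0,1]$. Write $g_i=\mathbf 1[i\in g]$, $\mathrm{val}(x)=\sum_i x_iv_i$ and $v_{max}=\max_i v_i$.

A vector $x\in[0,1]^n$ is *$\Delta$-feasible* if

$$\sum_i x_i\,cpc_i\le B\qquad\text{and}\qquad \sum_i x_ig_i+\Delta\ \ge\ \mu_g\sum_i x_i\quad\text{for all } g\in G.$$

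Let $\mathrm{OPT}$ be the largest value of a $0$-feasible $x\in[0,1]^n$. This is the relaxed program of [12] with all click-through rates equal to one. As in that paper, groups are called *disjoint* if each individual is in exactly one. Groups may be empty and targets may be zero.

**Definition 2.** Let $\rho_k(\Delta)$ be the supremum of all $\rho\in[0,1]$ with the following property. There is a number $\Lambda$, independent of the instance, such that every instance with $k$ disjoint groups has a $\Delta$-feasible $y\in\{0,1\}^n$ with

$$\mathrm{val}(y)\ge\rho\cdot\mathrm{OPT}-\Lambda v_{max}.$$

Define $\rho_{k,d}(\Delta)$ in the same way for instances with $k$ groups in which each individual is in at most $d$ groups.

The number $\Lambda$ may depend arbitrarily on $k,d,\Delta$ and $\rho$, which makes the impossibility results stronger. In this notation, [12] shows that $\rho_k(1)=1$ and $\rho_{k,k}(2^k)=1$.

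### 4.2 The Trade-off Between Shortfall and Utility

Throughout, $C$ denotes a sufficiently large absolute constant.

**Theorem 3 (Disjoint groups).** *Let $k\ge2$.*

*(a) If $\Delta=\frac12+\epsilon$ with $0\le\epsilon<\frac12$, then*

$$\frac1{160}\sqrt{\epsilon+\frac1k}\ \le\ \rho_k(\Delta)\ \le\ C\left(\sqrt\epsilon+\frac{(\ln k)^{1/5}}{k^{2/5}}\right).$$

*(b) If $\frac12<\Delta<1$, then $\Delta(2\Delta-1)\le\rho_k(\Delta)\le\Delta$.*

*(c) If $\Delta=\frac12-\epsilon$ with $0<\epsilon<\frac12$, then*

$$\frac18\left(\frac\Delta6\right)^k\le\rho_k(\Delta)\le\frac{75k^3}{\Delta}\,e^{-2\epsilon^2k}.$$

*Algorithm 1 achieves the guarantees in (a) and (b) in polynomial time, with $\Lambda=k+1$.*

Part (a) gives $\rho_k(\frac12+\epsilon)=\Theta(\sqrt\epsilon)$ whenever $\epsilon\ge(\ln k)^{2/5}k^{-4/5}$. Part (b) places the lost fraction $1-\rho_k(\Delta)$ between $1-\Delta$ and $3(1-\Delta)$. Hence one ad is the smallest shortfall compatible with purely additive loss, and half an ad is the smallest fixed shortfall compatible with a subexponential loss factor.

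**Theorem 4 (Intersecting groups).** *Let $k\ge3$ and $1\le d\le k$, and consider instances with $k$ groups and at most $d$ groups per individual.*

*(a) If $0<\Delta\le\sqrt d$, then*

$$\frac18\left(\frac{\Delta}{6\sqrt d}\right)^{k}\le\rho_{k,d}(\Delta)\le\left(\frac{C\Delta}{\sqrt d}\right)^{k-2}.$$

*(b) For each such $\Delta$, there is an instance with unit values and a non-binding budget in which $\mathrm{OPT}\ge k^2\big(\sqrt d/(C\Delta)\big)^{k-2}$, while every $\Delta$-feasible integer solution shows fewer than $2k^2$ ads.*

*(c) (Consequence of [8, 13].) Every instance has a $27\sqrt d$-feasible integer solution of value at least $\mathrm{OPT}-14v_{max}$.*

Section 4.3 gives the algorithm for disjoint groups, and Section 4.4 gives the hard instances. Appendix A proves the guarantees for intersecting groups. All other proofs are in Appendix B.

### 4.3 Rounding the Solution

The *type* of an individual $i$ is the vector $(g_i)_{g\in G}$. Given a $0$-feasible $x$, let $z_\tau$ be the sum of $x_i$ over individuals of type $\tau$. Let $\bar v_\tau$ be their $x$-weighted average value, taken to be zero if $z_\tau=0$. The first lemma says that it is enough to decide how many ads each type receives.

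**Lemma 5.** *Given integers $0\le m_\tau\le z_\tau$, one can find in polynomial time a vector $y\in\{0,1\}^n$ that respects the budget, selects exactly $m_\tau$ individuals of each type $\tau$, and has $\mathrm{val}(y)\ge\sum_\tau m_\tau\bar v_\tau-v_{max}$.*

For disjoint groups, types and groups coincide. A group that is owed $w$ ads must receive at least $\lceil w-\Delta\rceil$, so we define the rounding error

$$f_\Delta(w)=\lceil w-\Delta\rceil-w.$$

Put $u_g=\Delta z_g$ and $F(t)=\sum_g f_\Delta(tu_g)$. We call a scale $t\in[0,1]$ *good* if $F(t)\le0$.

> **Algorithm 1: Rounding by choosing a scale**
>
> **Input:** a $0$-feasible $x$ for disjoint groups, and $\Delta\in(0,1)$.
>
> 1. List the number $1$ and all numbers $(j+\Delta)/u_g\le1$ with $j\in\mathbb Z_{\ge0}$ and $u_g>0$.
> 2. Let $t$ be the largest good scale in the list.
> 3. Set $m_g=\lceil tu_g-\Delta\rceil$ and output the vector $y$ from Lemma 5.

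**Lemma 6.** *Algorithm 1 runs in polynomial time and outputs a $\Delta$-feasible $y$. If some scale $t\ge\theta$ is good, then $\mathrm{val}(y)\ge\theta\Delta\,\mathrm{val}(x)-(k+1)v_{max}$.*

To show that a large good scale exists, we find a random scale under which the expected rounding error is nonpositive for *every* group size.

**Lemma 7.** *Let $\Delta=\frac12+\epsilon$ with $0\le\epsilon<\frac12$, and let $u\ge0$.*

*(a) If $T$ has density $12t(1-t)^2$ on $[0,1]$, then $\mathbb E[f_\Delta(Tu)]\le-\frac{\epsilon}{1000}\min\{1,u\}$.*

*(b) If $T$ is uniform on $[2\epsilon,1]$, then $\mathbb E[f_\Delta(Tu)]\le0$.*

The square root in Theorem 3 comes from part (a). Its density puts only $O(\theta^2)$ mass on scales below $\theta$, and the bias of order $\epsilon$ pays for discarding that mass.

### 4.4 Instances That Cannot Be Rounded

Let $A$ be a nonsingular $k\times k$ matrix of zeros and ones. Its columns will be the types. Define

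$$K_\Delta=\Big\{(w_1,\dots,w_{k-1}) : w\in\mathbb R^k,\ \sum_j w_j=0,\ Aw\ge-\Delta\mathbf 1\Big\}.$$

For a positive vector $u'=(u_1,\dots,u_{k-1})$, we say that $t$ is *blocked* if $tu'\notin\mathbb Z^{k-1}-K_\Delta$. When $A$ is the identity, the smallest admissible $w_j\equiv -tu_j \pmod 1$ is $f_\Delta(tu_j)$. In that case

$$t\text{ is blocked}\iff\sum_{j<k}f_\Delta(tu_j)>\Delta.\tag{1}$$

**Lemma 8.** *Let $t_0,R>0$, and suppose every $t\in[t_0,R+1]$ is blocked. Choose any $u_k>0$ with $U=\sum_{j\le k}u_j\ge k$. There is an instance with unit values, a non-binding budget, and the columns of $A$ as types, in which $\mathrm{OPT}\ge RU$ and every $\Delta$-feasible integer solution shows fewer than $t_0U$ ads.*

*Consequently, $\rho_k(\Delta)\le t_0/R$ if $A$ is the identity, and $\rho_{k,d}(\Delta)\le t_0/R$ if all column sums of $A$ are at most $d$.*

For $\Delta\ge\frac12$, the function $f_\Delta$ has nonpositive mean, so the group sizes must be arranged to overcome this bias at every scale in a long range. We draw them from a density that vanishes up to a small cutoff $\eta$ and then begins to grow linearly.

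**Lemma 9.** *There are absolute constants $t_0\ge2$ and $C_1$ such that the following holds. Let $k\ge2$, let $A$ be the identity, let $\Delta=\frac12+\epsilon$ with $0\le\epsilon<\frac12$, and put*

$$\eta=C_1\big(\sqrt\epsilon+(\ln k)^{1/5}k^{-2/5}\big).$$

*If $\eta\le1/(10t_0)$, then some positive $u'$ blocks every $t\in[t_0,1/(5\eta)]$.*

For smaller shortfalls, uniformly random sizes suffice.

**Lemma 10.** *Let $k\ge2$ and $0<\Delta\le k$. Let $V$ be the measure of the image of $K_{(1+1/k)\Delta}$ in $\mathbb R^{k-1}/\mathbb Z^{k-1}$, and let $R=\Delta/(6k^2V)$. Then some $u'\in[1,2]^{k-1}$ blocks every $t\in[k,R+1]$.*

For intersecting groups we make $V$ small by choosing $A$ with a large determinant. Equal column sums ensure that $K_\Delta$ is bounded, even though the constraints are one-sided.

**Lemma 11.** *For all $1\le d\le k$, there is a $k\times k$ matrix $A$ of zeros and ones whose columns all have the same sum $D\le d$, and which satisfies $|\det A|\ge(\sqrt d/46)^k$.*

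## 5 Discussion

The two deterministic guarantees of [12] can be improved to different extents. For disjoint groups, the shortfall of one ad can be reduced to any constant above one half at a constant-factor cost in utility. For intersecting groups, the shortfall can be reduced to $O(\sqrt d)$ almost for free. Going below either threshold is exponentially expensive in the worst case.

Some gaps remain. At exactly $\Delta=\frac12$ we do not determine the exponent of $k$, which lies between $2/5$ and $1/2$. We also do not determine the base of the exponential in Theorem 3(c), or the behavior within a constant factor of $\sqrt d$ in Theorem 4. The guarantees in Theorems 3(c) and 4(a) are existence statements, and we claim no polynomial running time for them.

The instances of Lemma 8 have targets that leave no slack, as happens when an advertiser asks for exactly proportional representation. To make the additive term in Definition 2 negligible, they also use one very large type, although the instance of Theorem 4(b) does not. It would be interesting to know how the thresholds move when the targets have a small amount of slack.

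## A Rounding for Intersecting Groups

Let $x$ be an optimal $0$-feasible vector. We may assume $\mathrm{OPT}>0$.

**Proof of the left inequality in Theorem 4(a).** The argument works for every $k\ge1$.

*Reducing the number of types.* Summing the representation constraints gives $\sum_g\mu_g\le d$. Every type $\tau$ therefore satisfies

$$\|\tau-\mu\|_2^2\le\|\tau\|_2^2+\|\mu\|_2^2\le2d.$$

The vector $z=(z_\tau)$ has at most $2^k$ coordinates and lies in the pointed cone

$$\Big\{z'\ge0:\ \sum_\tau z'_\tau(\tau-\mu)\ge0\Big\}.$$

By Carathéodory's theorem [7], $z$ is a sum of at most $2^k$ vectors on extreme rays of this cone. One of them, $z'\le z$, has $\sum_\tau z'_\tau\bar v_\tau\ge2^{-k}\mathrm{OPT}$. There are only $k$ constraints besides nonnegativity, so $z'$ has $r\le k+1$ nonzero coordinates. We restrict attention to these, and let $M$ be the $k\times r$ matrix with columns $\tau-\mu$. Then $Mz'\ge0$.

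*The volume of acceptable errors.* Let

$$L=\{w\in\mathbb R^r:\ \|w\|_\infty\le\tfrac12,\ \|Mw\|_\infty\le\Delta\}.$$

Vaaler's theorem [17] states that an $r$-dimensional linear subspace meets a cube $[-\frac12,\frac12]^p$ in $r$-dimensional volume at least 1. The map $w\mapsto(w,Mw/(2\Delta))$ carries $L$ onto such a section. It multiplies volumes by

$$\det\Big(\mathrm{Id}_k+\frac{MM^{\top}}{4\Delta^2}\Big)^{1/2}\le\Big(1+\frac{2d(k+1)}{4\Delta^2k}\Big)^{k/2}\le\Big(\frac{\sqrt{2d}}{\Delta}\Big)^k.$$

Here we applied the AM–GM inequality to the eigenvalues and used $\Delta\le\sqrt d$. Since also $\mathrm{vol}(L)\le1$, we obtain

$$N:=\big\lceil 2^r/\mathrm{vol}(L)\big\rceil\le2^{k+2}(\sqrt{2d}/\Delta)^k.$$

*Choosing a scale.* Consider the $N+1$ sets $\frac{q}{2N}z'+\frac12L$ for $q=0,\dots,N$. Each maps injectively to $\mathbb R^r/\mathbb Z^r$ and has measure at least $1/N$, so two of the images meet. As $L$ is convex and symmetric, there are $t\in[\frac1{2N},\frac12]$ and $m\in\mathbb Z^r$ with $m-tz'\in L$.

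Each $m_\tau$ is an integer that is at least $-\frac12$, so it is nonnegative. If $m_\tau\ge1$, then $tz'_\tau\ge m_\tau-\frac12\ge m_\tau/2$, and hence $m_\tau\le z_\tau$. Moreover,

$$Mm\ge tMz'-\Delta\mathbf 1\ge-\Delta\mathbf 1.$$

Set $m_\tau=0$ for all other types. Lemma 5 now gives a $\Delta$-feasible $y$ with

$$\mathrm{val}(y)\ge\frac{2^{-k}\mathrm{OPT}}{2N}-\frac{k+3}{2}v_{max}\ge\frac18\Big(\frac{\Delta}{6\sqrt d}\Big)^k\mathrm{OPT}-(k+1)v_{max},$$

where we used $4\sqrt2<6$. ∎

**Proof of Theorem 4(c).** Theorem 1.1 of [8] states that any finitely many vectors of Euclidean norm at most 1 have a signed sum of $\ell_\infty$-norm less than $3\sqrt{2\pi}$. This is the only place where we use that result. The vectors

$$a_i=\big((g_i/\sqrt d)_{g\in G},\ 1,\ v_i/v_{max}\big)$$

have Euclidean norm at most $\sqrt3$.

First round $x$ down to multiples of $2^{-p}$, for a large integer $p$. Then, for $j=p,\dots,1$, do the following.

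1. Take the indices $i$ for which $2^jx_i$ is odd, and choose signs $s_i$ for them with $\|\sum s_ia_i\|_\infty\le3\sqrt{6\pi}$.
2. Negate all the signs if necessary, so that $\sum s_i\,cpc_i\le0$.
3. Add $s_i2^{-j}$ to each of these $x_i$.

The result is a vector $y\in\{0,1\}^n$ within budget. Relative to the original $x$, and for large $p$,

$$\Big\|\sum_i(y_i-x_i)a_i\Big\|_\infty\le3\sqrt{6\pi}+n2^{-p}\le13.5.$$

The shortfall is therefore at most $13.5\sqrt d+13.5\le27\sqrt d$, and the value drops by at most $13.5v_{max}$. ∎

## B Proofs of Theorems and Lemmas

For real $w$, write $\{w\}$ for its fractional part and $\|w\|$ for its distance to the nearest integer. For $\Delta=\frac12+\epsilon\in[\frac12,1)$, the definition of $f_\Delta$ gives

$$f_\Delta(w)=f_{1/2}(w-\epsilon)-\epsilon=f_{1/2}(w)-\mathbf 1\big[\tfrac12<\{w\}\le\Delta\big],\tag{2}$$

$$f_\Delta(w)\ge-\min\{1,w\}\qquad(w\ge0).\tag{3}$$

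We use the periodic function

$$Q(w)=\|w\|^2-2\|w\|^4.$$

It takes values in $[0,\frac18]$ and has mean $\frac7{120}$. It is twice continuously differentiable, $Q''$ is Lipschitz, and $Q'''=48f_{1/2}$ away from the half-integers.

The function $P(w)=\int_0^w(Q-\frac7{120})$ is also periodic, and

$$P(w)=-\frac{w(1-4w^2)(7-12w^2)}{120}\qquad(|w|\le\tfrac12).$$

Since $|w(1-4w^2)|\le\frac1{3\sqrt3}<\frac15$ on this interval, we have

$$|P|\le\tfrac7{600}\ \text{ everywhere},\qquad P\ge0\ \text{ on }[\tfrac12,1].\tag{4}$$

Finally, we use Hoeffding's inequality [10]. A sum of independent variables, whose ranges have lengths $o_j$, falls at least $\lambda\ge0$ below its mean with probability at most $\exp(-2\lambda^2/\sum_j o_j^2)$.

**Proof of Lemma 5.** Consider the polytope of vectors in $[0,1]^n$ that respect the budget and have sum $m_\tau$ on each type $\tau$. Multiplying $x$ by $m_\tau/z_\tau$ on each type with $z_\tau>0$ gives a point of this polytope with value $\sum_\tau m_\tau\bar v_\tau$.

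Compute a vertex of maximum value, and suppose it has $q$ fractional coordinates spread over $p$ types. The type sums are integers, so $q\ge2p$. At a vertex, these coordinates are determined by the $p$ type equations and the budget constraint, so $q\le p+1$.

Thus either $q=0$, or there are exactly two fractional coordinates, which have the same type and sum to 1. In the latter case, set the cheaper one to 1 and the other to 0. The cost does not increase, and the value drops by at most $v_{max}$. ∎

**Proof of Lemma 6.** The list has at most $n+1$ entries. The function $\sum_g\lceil tu_g-\Delta\rceil$ is left-continuous and, within $[0,1]$, can jump only at listed points. So if a scale is good, then so is the first listed point at or after it. Since $0$ is good, the algorithm finds the largest good scale $t$.

We have $m_g\ge0$ because $\Delta<1$. Also,

$$tu_g-\Delta\le\Delta(z_g-1)\le\lfloor z_g\rfloor,$$

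so $m_g\le z_g$ and Lemma 5 applies. Because $x$ is $0$-feasible and $t$ is good,

$$m_g+\Delta\ge tu_g\ge\mu_g\sum_{h\in G}tu_h\ge\mu_g\sum_{h\in G}m_h.$$

Hence $y$ is $\Delta$-feasible. Finally, $m_g\ge t\Delta z_g-1$ gives $\sum_g m_g\bar v_g\ge t\Delta\,\mathrm{val}(x)-kv_{max}$, and Lemma 5 loses at most another $v_{max}$. ∎

**Proof of Lemma 7(a).** We may assume $u>0$. Let $\ell(t)=12t(1-t)^2$. Then $\ell(0)=\ell(1)=\ell'(1)=0$, $\ell''(1)=24$ and $\ell'''=72$. Since $Q(0)=Q'(0)=0$, integrating by parts three times gives

$$h(u):=\mathbb E[f_{1/2}(Tu)]=\frac{Q(u)-3\bar Q(u)}{2u^3},\qquad\text{where }\ \bar Q(u)=\frac1u\int_0^uQ.$$

For $u\le\frac12$, this equals $-2u/5$. For $u\ge\frac12$, (4) gives

$$\bar Q(u)=\frac7{120}+\frac{P(u)}u\ge\frac7{150},\qquad\text{so}\qquad h(u)\le\frac{\frac18-\frac7{50}}{2u^3}=-\frac3{400u^3}.$$

Thus $h\le0$ everywhere, and $h(u)\le-\frac1{2000}\min\{1,u\}$ for $u\le2$. Since $f_\Delta\le f_{1/2}$ and $\epsilon<\frac12$, this proves the claim for $u\le2$.

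Now let $u\ge2$. We have $\ell\ge\frac12$ on $[\frac14,\frac34]$, and the interval $[\frac u4,\frac{3u}4]$ contains $\lfloor u/2\rfloor\ge u/4$ full periods. Every nonnegative $1$-periodic function $\psi$ therefore satisfies

$$\mathbb E\big[\psi(Tu)\,\mathbf 1[T\ge\tfrac14]\big]\ge\frac18\int_0^1\psi\qquad(u\ge2).\tag{5}$$

Applying (5) to the indicator in (2) gives $\mathbb E[f_\Delta(Tu)]\le h(u)-\epsilon/8\le-\epsilon/8$. ∎

**Proof of Lemma 7(b).** By (2),

$$\Phi(w):=\int_0^wf_\Delta=-\epsilon w+\tfrac12\big(\epsilon^2-\|w-\epsilon\|^2\big),$$

and by (3), $\Phi(w)\ge-w^2/2$ for $w\geq 0$. Put $a=2\epsilon u$ and $r=u-a$. We must show that $\Phi(u)\le\Phi(a)$, or equivalently that

$$\|a-\epsilon\|^2-\|u-\epsilon\|^2\le2\epsilon r.\tag{6}$$

The following cases cover all $u\ge0$.

- **$u\le\Delta$.** Here $f_\Delta\le0$ on $[0,u]$.
- **$\Delta<u\le1$.** Since $f_\Delta\ge0$ on $(\Delta,1]$, we have $\Phi(u)\le\Phi(1)=-\epsilon\le-2\epsilon^2\le\Phi(a)$.
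- **$u\ge1$ and $a\le\frac34$.** Here $\Phi(u)\le-\epsilon u+\epsilon^2/2\le-\frac34\epsilon u\le-a^2/2\le\Phi(a)$.
- **$a>\frac34$ and $r\ge1$.** Here $2\epsilon r=(1-2\epsilon)a\ge\max\{2\epsilon,\frac34(1-2\epsilon)\}\ge\frac14$, which implies (6).
- **$u\ge1$ and $r\le1$.** Choose $w\equiv u-\epsilon\pmod1$ with $|w|\le\frac12$. Both $w-r$ and $w+1-r$ are congruent to $a-\epsilon$, so
$$\|a-\epsilon\|^2\le(1-r)(w-r)^2+r(w+1-r)^2=w^2+r(1-r).$$
Since $r=(1-2\epsilon)u\ge1-2\epsilon$, this implies (6). ∎

**Proof of Lemma 8.** For each $j$, create $\lceil Ru_j\rceil$ individuals whose type is column $j$ of $A$. Give everyone cost and value 1, and set $B=n$ and $\mu=Au/U$. Putting total mass $Ru_j$ on type $j$ is $0$-feasible, so $\mathrm{OPT}\ge RU$.

Consider a $\Delta$-feasible integer solution with type counts $m\in\mathbb Z^k$, and write its size as $tU$. Since $n\le RU+k\le(R+1)U$, we have $t\le R+1$. The vector $w=m-tu$ has sum zero, and

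$$Aw=Am-tU\mu\ge-\Delta\mathbf 1.$$

So $t$ is not blocked, and therefore $t<t_0$.

Any pair $\rho,\Lambda$ as in Definition 2 must then satisfy $\rho RU-\Lambda<t_0U$. Being blocked does not depend on $u_k$, so we may let $u_k\to\infty$. This gives $\rho\le t_0/R$. ∎

**Proof of Lemma 9.** We take $C_1\ge\sqrt{12}$, so that $\epsilon\le\eta^2/12\le\eta$.

*A distribution that rounds upward.* Let $X$ have density

$$\phi(s)=\tfrac{60}7\,s(1+4s)(1-s)^3\qquad(0\le s\le1).$$

Then $\phi(0)=0$, $\phi'(0)=\frac{60}7$ and $\phi''(0)=\frac{120}7$, while $\phi$, $\phi'$ and $\phi''$ vanish at 1.

Fix $t\in[t_0,1/(5\eta)]$ and put $b=t\eta-\epsilon$. Since $t\ge2$, we have $t\eta/2\le b\le\frac15$. Let $H(s)=Q(ts+b)-\frac7{120}$. By (2) and three integrations by parts,

$$48t^3\Big(\mathbb E[f_\Delta(t(X+\eta))]+\epsilon\Big)=\int_0^1H'''\phi=\frac{60}7\,tQ'(b)+\frac{120}7\Big(\frac7{120}-Q(b)\Big)-\int_0^1H\phi'''.$$

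We bound the three terms on the right.

- In the first, $Q'(b)=2b(1-4b^2)\ge b$.
- The second is at least a positive absolute constant, because $Q(b)\le\frac1{25}<\frac7{120}$.
- The function $H$ has the antiderivative $P(ts+b)/t$. One more integration by parts and (4) show that the third term is $O(1/t)$, uniformly in $b$.

Fix the absolute constant $t_0\ge2$ so that, for $t\ge t_0$, the second term exceeds the absolute value of the third. Then

$$\mathbb E[f_\Delta(t(X+\eta))]\ge\frac b{6t^2}-\epsilon\ge\frac{\eta}{12t}-\epsilon\ge\frac{5\eta^2}{12}-\epsilon\ge\frac{\eta^2}3.\tag{7}$$

*Passing to finitely many groups.* Let $N=k-1$, and split $[0,1]$ into $N$ consecutive intervals of equal $\phi$-mass. Independently for each $j$, draw $X_j$ from $\phi$ conditioned on the $j$th interval, and set $u_j=X_j+\eta\le2$. Let

$$S(t)=\sum_{j\le N}f_\Delta(tu_j).$$

By (7), $\mathbb E[S(t)]\ge N\eta^2/3$ for every $t\in[t_0,1/(5\eta)]$.

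The $j$th summand has a range of length $o_j\le1$. The sum of the $o_j$ is at most the total variation of $f_\Delta$ on an interval of length $t$. Hence $\sum_j o_j^2\le\sum_j o_j\le2t+1\le1/\eta$, and Hoeffding's inequality gives

$$\Pr\big[S(t)\le N\eta^2/6\big]\le\exp(-N^2\eta^5/18).$$

Take a grid in $[t_0,1/(5\eta)]$ that starts at $t_0$ and has spacing $1/(2N)$. It has at most $N/\eta\le k^2$ points. Since $N\ge k/2$,

$$N^2\eta^5\ge\tfrac14C_1^5\ln k\qquad\text{and}\qquad N\eta^2\ge\tfrac12C_1^2(\ln k)^{2/5}k^{1/5}.$$

For a large enough absolute constant $C_1$, a union bound therefore gives an outcome in which $S>N\eta^2/6\ge2$ at every grid point.

The function $S$ jumps only upward, and between jumps its slope is at least $-2N$. Thus $S>1>\Delta$ on the whole interval, and (1) completes the proof. ∎

**Proof of Lemma 10.** We may assume $R+1\ge k$. Let $\sigma=\Delta/(2k^2)\le1$. The grid $k,k+\sigma,k+2\sigma,\dots$ has at most $R/\sigma=1/(3V)$ points in $[k,R+1]$.

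Choose $u'$ uniformly from $[1,2]^{k-1}$. For a grid point $s\ge k$, the vector $su'$ modulo $\mathbb Z^{k-1}$ has density at most

$$(\lceil s\rceil/s)^{k-1}\le(1+1/k)^{k-1}<e.$$

It therefore lies in $\mathbb Z^{k-1}-K_{(1+1/k)\Delta}$ with probability at most $eV$. Since $e/3<1$, some $u'$ avoids this event at every grid point. Fix such a $u'$.

Suppose that some $t\in[k,R+1]$ is not blocked, so that $tu'=m'-w'$ with $m'\in\mathbb Z^{k-1}$ and $w'\in K_\Delta$. Let $s$ be the last grid point at or before $t$. Then

$$su'=m'-\big(w'+(t-s)u'\big).$$

The zero-sum extension $\tilde u=(u',-\sum_{j<k}u_j)$ satisfies $A\tilde u\ge-2k\mathbf 1$. Hence

$$w'+(t-s)u'\in K_{\Delta+2k\sigma}=K_{(1+1/k)\Delta},$$

which contradicts the choice of $u'$. ∎

**Proof of Lemma 11.** Let $S_j$ be the Sylvester–Hadamard design: its rows and columns are indexed by the nonzero vectors of $\mathbb F_2^j$, and its entries are their inner products modulo 2. Each column has $2^{j-1}$ ones, and $S_j^\top S_j=2^{j-2}(\mathrm{Id}+\mathbf 1\mathbf 1^\top)$. Thus

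$$\log_2|\det S_j|\ge(2^j-1)(j-2)/2.$$

Let $r$ be the largest integer with $2^r-1\le d$, and put $D=2^{r-1}\le d$. Write $k$ greedily as a sum of numbers $2^j-1$ with $1\le j\le r$. The index $r$ occurs at least once, and every smaller index occurs at most twice.

Form the corresponding block-diagonal matrix, with a copy of $S_r$ first. In each column of a smaller block, add ones in the rows of the first block until the column sum is $D$. The resulting matrix $A$ is block triangular, so

$$\log_2|\det A|\ge\frac{k(r-2)}2-\sum_{j<r}2^j(r-j)\ge\frac{k(r-2)}2-2^{r+1}\ge\frac{k(r-2)}2-4k.$$

Since $2^{r-2}>d/8$ and $16\sqrt8<46$, the claim follows. ∎

**Proof of Theorem 3(a).** We start with the guarantee. Run Algorithm 1 on an optimal $x$, put $U=\sum_gu_g$, and define $\theta\in(0,\frac14)$ by

$$6\theta^2=\frac\epsilon{1000}+\frac1{20k}.$$

Then $\theta\Delta\ge\frac1{160}\sqrt{\epsilon+1/k}$. If $U<2$, then $\theta\Delta\,\mathrm{OPT}\le\theta Uv_{max}\le v_{max}$, and the guarantee is trivial. So assume $U\ge2$. By Lemma 6, it suffices to find a good scale in $[\theta,1]$.

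Suppose there is none. For $t\in[\theta,1]$, the integer $F(t)+tU$ then exceeds $tU$, so $F(t)\ge1-\{tU\}$. Let $T$ be as in Lemma 7(a). By (5),

$$\mathbb E\big[F(T)\,\mathbf 1[T\ge\theta]\big]\ge\frac1{16}.$$

On the other hand, let $W=\sum_g\min\{1,u_g\}\le k$. Lemma 7(a) gives $\mathbb E[F(T)]\le-\epsilon W/1000$, and (3) gives $F\ge-W$ on $[0,1]$. Since $\Pr[T<\theta]\le6\theta^2$,

$$\mathbb E\big[F(T)\,\mathbf 1[T\ge\theta]\big]\le\Big(6\theta^2-\frac\epsilon{1000}\Big)W\le\frac1{20},$$

a contradiction.

For the upper bound, take $\eta$ and $t_0$ from Lemma 9. It suffices to show that $\rho_k(\Delta)\le10t_0\eta$, which is trivial if $\eta>1/(10t_0)$. Otherwise let $R=1/(10\eta)\ge1$. Then $R+1\le1/(5\eta)$, so Lemmas 8 and 9 give $\rho_k(\Delta)\le t_0/R=10t_0\eta$. ∎

**Proof of Theorem 3(b).** By Lemma 7(b), $F$ has nonpositive mean on $[2\Delta-1,1]$. This interval therefore contains a good scale, and Lemma 6 gives the guarantee.

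For the upper bound, fix a budget $B\in(0,1)$. The first group consists of one individual with cost 1 and value 0. The second consists of $N$ individuals with cost 0 and value 1. The other groups are empty. The first group has target $B/(N+B)$, and all other targets are zero.

Here $\mathrm{OPT}=N$. An integer solution cannot afford the first individual, so if it is $\Delta$-feasible, its size is at most $\Delta(N+B)/B$. Letting $N\to\infty$ and then $B\to1$ gives $\rho_k(\Delta)\le\Delta$. ∎

**Proof of Theorem 3(c).** The left inequality is the case $d=1$ of the first proof in Appendix A.

For the right inequality, apply Lemma 10 with $A$ the identity, and put $\Delta'=(1+1/k)\Delta$. For uniform $\xi\in[0,1)$, the variable $f_{\Delta'}(\xi)+\Delta'$ is uniform on $[0,1)$. By (1), $V$ is therefore the probability that $k-1$ independent uniform variables on $[0,1)$ sum to at most

$$k\Delta'=(k+1)\Delta\le\frac{k-1}2-\big((k-1)\epsilon-1\big).$$

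If $(k-1)\epsilon\ge1$, Hoeffding's inequality gives

$$V\le\exp\big(-2(k-1)\epsilon^2+4\epsilon\big)\le e^{5/2}e^{-2\epsilon^2k}.$$

If $(k-1)\epsilon<1$, the same bound holds because the middle expression is at least 1. Lemmas 8 and 10 now give

$$\rho_k(\Delta)\le\frac kR=\frac{6k^3V}\Delta\le\frac{75k^3}\Delta\,e^{-2\epsilon^2k}.\qquad∎$$

**Proof of the right inequality in Theorem 4(a), and of Theorem 4(b).** Take $A$ from Lemma 11, and let $E=\{w\in\mathbb R^k:\sum_jw_j=0\}$. Since $\mathbf 1^\top A=D\mathbf 1^\top$, the matrix $A$ preserves $E$ and acts on $\mathbb R^k/E$ as multiplication by $D$. Its restriction to $E$ therefore has determinant $\det A/D$.

Measure volume on $E$ using the first $k-1$ coordinates. The simplex $\{w\in E:w\ge-\Delta\mathbf 1\}$ has volume

$$\frac{(k\Delta)^{k-1}}{(k-1)!}\le e^k\Delta^{k-1},$$

and $K_\Delta$ is its preimage under $A$. Replacing $\Delta$ by $(1+1/k)\Delta$ multiplies the volume by less than $e$. Thus, in Lemma 10,

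$$V\le e^{k+1}\Delta^{k-1}\,d\,\Big(\frac{46}{\sqrt d}\Big)^k.$$

For $k\ge3$, it follows that

$$\frac kR=\frac{6k^3V}{\Delta}\le6k^3e^{k+1}46^k\Big(\frac\Delta{\sqrt d}\Big)^{k-2}\le\Big(\frac{C\Delta}{\sqrt d}\Big)^{k-2}.$$

Lemma 8 with $t_0=k$ gives the bound on $\rho_{k,d}(\Delta)$.

For part (b), take $u_k=1$ in Lemma 8, so that $k\le U\le2k$. Then $\mathrm{OPT}\ge Rk\ge k^2\big(\sqrt d/(C\Delta)\big)^{k-2}$, while every $\Delta$-feasible integer solution shows fewer than $kU\le2k^2$ ads. ∎
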